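# WHERE DOES THE SLIDING-WINDOW WASSERSTEIN STATISTIC PEAK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change point can be detected by tracking the empirical Wasserstein distance between two adjacent sliding windows. For infinitely long windows, this statistic traces a triangle with its apex at the change. In high dimension, however, its bias can far exceed the height of that triangle. We study its shape for finite windows of equal length, and prove that its expectation is convex on each side of the change, in every dimension and for every window length. Its sample paths inherit this shape up to dimension-free noise. Consequently, a single gap $\Delta$ between expected values decides where the statistic peaks. If $\Delta>0$, the peak is within $O(\kappa^2/\Delta^2)$ steps of the change, where $\kappa$ is a concentration constant of the data, and this rate is minimax optimal. If $\Delta<0$, the peak is displaced by a whole window, up to an error of the same order. We give an online procedure that corrects the displacement whenever the mini-batch energy distance is positive. No result requires the empirical distance to be consistent. Finally, bias-free neural critics of arbitrary size can peak a third of a window too late despite a positive gap, and one constant input coordinate repairs this.

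## 1 INTRODUCTION

Online change point detection (CPD) asks for an alarm soon after the distribution of a stream changes. After the alarm, one usually also wants to know when the change happened. A window-based detector offers an obvious estimate, namely the time at which the discrepancy between its two windows was largest.

The Wasserstein distance is an attractive discrepancy for this purpose. The WONDER detector of Anonymous (2027) computes it with a Lipschitz neural critic. Its analysis centers on a *contaminated* test window, in which a fraction $\epsilon$ of the samples follow the post-change law $Q$ and the rest follow the pre-change law $P$. The statistic is shown to exceed $\epsilon$ times the neural distance between $P$ and $Q$, up to a Rademacher complexity and a deviation term. This linear growth agrees with the triangular profile that Cheng et al. (2020) obtained for scalar data in the limit of long windows.

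The linear picture is informative only when the bias is small compared with the signal. For an expressive critic and windows of $m$ points in dimension $p\ge3$, the bias is typically of order $m^{-1/p}$ (Dudley, 1969). It also depends on $\epsilon$, so it could create a peak of its own at the wrong time. Appendix A.1 reviews the existing localization results.

This raises a question about the contaminated window: what is the profile of the statistic *with its bias included*, and where does it peak? We show that the combinatorics of optimal matchings constrains this profile enough to locate the peak without estimating the bias at all. Our contributions are as follows.

1. **Shape of the statistic:** The expected statistic is convex on each side of the change, and its sample paths stay below their chords up to dimension-free noise (Theorems 4.3 and 4.4).
2. **Localization:** The sign of one gap decides whether the peak is at the change (Theorem 4.6). An online procedure attains the optimal localization rate, with no complexity term (Theorem 4.7 and Proposition 4.8). To our knowledge, these are the first localization guarantees for the empirical Wasserstein distance that allow its bias to exceed the signal.
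3. **Neural critics:** The results apply verbatim to the idealized WONDER statistic with equal windows, provided the critic is large enough and receives a constant input coordinate (Proposition 3.1). Without that coordinate they fail, however large the critic is (Theorem 5.2).

## 2 PROBLEM FORMULATION

Let $\mathbf z_1,\mathbf z_2,\ldots\in\mathbb R^p$ be independent, with law $P$ for $t<\tau$ and law $Q$ for $t\ge\tau$. Both laws have finite first moments. The null hypothesis is $\tau=\infty$, and we write $\mathbb P_\tau$ when the change point needs to be specified. Fix a window length $m$ with $2m<\tau$. For $t\ge2m$, the reference and test windows are

$$X^{(t)}=(\mathbf z_{t-2m+1},\ldots,\mathbf z_{t-m}),\qquad Y^{(t)}=(\mathbf z_{t-m+1},\ldots,\mathbf z_t).$$

The statistic is $g_t=\widehat W[X^{(t)}|Y^{(t)}]$, where

$$\widehat W[X|Y]=\min_{\pi}\frac1m\sum_{i=1}^m\|\mathbf x_i-\mathbf y_{\pi(i)}\|=\max_{\|f\|_L\le1}\frac1m\sum_{i=1}^m\big(f(\mathbf x_i)-f(\mathbf y_i)\big).\tag{1}$$

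Here $\pi$ ranges over permutations, the norm is Euclidean, and the second equality is Kantorovich–Rubinstein duality (Villani, 2008). We write $W(P,Q)$ for the population Wasserstein-1 distance.

The two windows are split exactly at the change at time $t^*=\tau+m-1$. We call the integer intervals $[t^*-m,t^*]$ and $[t^*,t^*+m]$ the two *phases*. The test window is contaminated during the first, and the reference window during the second.

The *profile* $\mu_t=\mathbb Eg_t$ equals a constant $\mu_{PP}$ for $t\le t^*-m$ and a constant $\mu_{QQ}$ for $t\ge t^*+m$. With $\mu_{PQ}=\mu_{t^*}$, define the gaps

$$\Delta_-=\mu_{PQ}-\mu_{PP},\quad \Delta_+=\mu_{PQ}-\mu_{QQ},\quad \Delta=\min\{\Delta_-,\Delta_+\},\quad \bar\Delta=\frac{\Delta_-+\Delta_+}{2}.\tag{2}$$

The quantity $2\bar\Delta$ is the mini-batch energy distance of Salimans et al. (2018), in its squared form and with Euclidean cost. We always have

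$$\bar\Delta\ge\Delta\ge W(P,Q)-\max\{\mu_{PP},\mu_{QQ}\}.$$

A positive gap therefore covers the classical regime in which the signal exceeds the bias. Section 5.1 shows that it covers much more.

## 3 PROPOSED ALGORITHM

### 3.1 Learned and exact statistics

The statistic $\widehat W_{\rm NN}$ analyzed by Anonymous (2027) restricts the maximum in (1) to bias-free networks that have bounded Frobenius norms and are 1-Lipschitz on a domain $\mathcal X\subseteq\{\|\mathbf x\|\le B\}$. Appending a coordinate equal to 1 to every observation changes no distance. For large networks, it also makes the restriction harmless.

**Proposition 3.1.** *Suppose that one coordinate equals 1 throughout $\mathcal X$. There is a bias-free ReLU architecture of depth $O(\log 2m)$ and width $O(m^2)$, with Frobenius bounds depending only on $m$ and $B$, for which $\widehat W_{\rm NN}[X|Y]=\widehat W[X|Y]$ for all $X,Y\in\mathcal X^m$.*

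We therefore work with (1) until Section 5.2.

### 3.2 Locating the change

The plain estimate of $t^*$ is the maximizer of $g_t$. When $\mu_{PP}\ne\mu_{QQ}$, the profile sits on a slope, which Algorithm 1 removes before maximizing. The algorithm also calibrates itself on the first value of the statistic. The constant $\kappa$ is defined in Assumption 4.1.

> **Algorithm 1** Wasserstein online CPD with localization
>
> **Input:** stream $\{\mathbf z_t\}$, window length $m$, constant $\kappa$, level $\alpha\in(0,1)$.
>
> 1. Set $\nu_t=4\kappa\sqrt{\ln(2t(t+1)/\alpha)/m}$.
> 2. Raise an alarm at $T=\inf\{t>2m: g_t>g_{2m}+\nu_t\}$.
> 3. At time $T+2m$, compute $\hat\beta=(g_{T+2m}-g_{2m})/2$.
> 4. Let $\tilde t$ maximize $g_t-\hat\beta t/m$ over $T\le t<T+m$. Output $\hat\tau=\tilde t-m+1$.

## 4 THEORETICAL ANALYSIS

We first determine the shape of the profile, then transfer it to sample paths, and finally derive the localization bounds. The symbols $c,C$ denote positive universal constants, which may change between occurrences. The proofs are in Appendix A.2.

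### 4.1 Assumptions and auxiliary results

**Assumption 4.1 (Concentration).** There is $\kappa>0$ such that, for $\mathbf z\sim P$ and for $\mathbf z\sim Q$, every 1-Lipschitz $f$ satisfies

$$\mathbb Ee^{\lambda(f(\mathbf z)-\mathbb Ef(\mathbf z))}\le e^{\lambda^2\kappa^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

This holds with $\kappa=B$ on a ball of radius $B$. It holds with $\kappa=\sigma$ for $N(\mathbf v,\sigma^2\mathbf I_p)$ in every dimension (Boucheron et al., 2013).

The combinatorial input is the following lemma. It is a form of the known link between assignment problems and tree metrics (Murota, 2003; Hirai & Murota, 2004), and we include a direct proof.

**Lemma 4.2.** *Let $m\ge2$. Fix $X$ and $\mathbf y_3,\ldots,\mathbf y_m$, and put $\phi(\mathbf u,\mathbf v)=m\widehat W[X|(\mathbf u,\mathbf v,\mathbf y_3,\ldots,\mathbf y_m)]$. Then*

$$\iint\phi(\mathbf u,\mathbf v)\,d(P-Q)(\mathbf u)\,d(P-Q)(\mathbf v)\ge0.\tag{3}$$

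### 4.2 Shape and concentration bounds

**In expectation:** The first theorem does not need Assumption 4.1.

**Theorem 4.3 (Convex profile).** *For every $P$, $Q$, $p$ and $m$, the profile $t\mapsto\mu_t$ is convex on each phase. If $m\ge2$ and both laws have bounded support, the profile is affine on both phases only when $P=Q$ or both laws are point masses.*

Apart from these trivial cases, the profile of bounded data is thus never an exact triangle, and it is never flat. At contamination level $\epsilon$ in the first phase, we obtain

$$\epsilon\,W(P,Q)\le\mu_t\le\mu_{PP}+\epsilon\Delta_-.$$

The lower bound follows by inserting an optimal population critic into (1). The upper bound is the one that matters for localization, because it is exact at $t^*$.

**Along sample paths:** The error in the next bound shrinks with the length of the interval, and contains no bias term.

**Theorem 4.4 (Chord bound).** *Under Assumption 4.1, let $a<b$ lie in the same phase, and let $s\ge1$. With probability at least $1-e^{-s}$, all $t\in[a,b]$ satisfy*

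$$g_t\le\frac{b-t}{b-a}\,g_a+\frac{t-a}{b-a}\,g_b+\frac{51\kappa\sqrt{(b-a)s}}{m}.\tag{4}$$

Applying this bound at all scales shows that the decay from an endpoint is at least linear.

**Corollary 4.5.** *Under Assumption 4.1, let $a,b$ be the endpoints of a phase, in either order. Let $k\in\{1,\ldots,m\}$ and $s\ge1$. With probability at least $1-4e^{-s}$, all $t$ in this phase with $|t-a|\ge k$ satisfy*

$$g_t\le g_a-\frac{|t-a|}{m}\Big(\mu_a-\mu_b-500\kappa\sqrt{s/k}\Big).\tag{5}$$

### 4.3 Theoretical results of localization

We can now answer the question in the title.

**Theorem 4.6 (Location of the peak).** *Under Assumption 4.1, let $\hat t$ be any maximizer of $g_t$ over $|t-t^*|\le m$, and let $k\in\{1,\ldots,m\}$.*

1. *If $\Delta>0$, then $\mathbb P(|\hat t-t^*|\ge k)\le8\exp(-ck\Delta^2/\kappa^2)$.*
2. *If $\Delta<0$, then $\mathbb P(|\hat t-t^*|\le m-k)\le8\exp(-ck\Delta^2/\kappa^2)$.*

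The plain estimate thus passes from success to failure as $\Delta$ crosses zero, within a range of width $O(\kappa/\sqrt m)$. Algorithm 1 finds its search interval from the data, and replaces $\Delta$ by the larger gap $\bar\Delta$.

**Theorem 4.7 (False alarms, delay and localization).** *Under Assumption 4.1, Algorithm 1 satisfies $\mathbb P_\infty(T<\infty)\le\alpha$. If $\Delta_-\ge2\nu_{t^*}$ and $\bar\Delta>0$, then for every integer $k\ge1$,*

$$\mathbb P_\tau\big(\tau\le T<\tau+m\ \text{ and }\ |\hat\tau-\tau|<k\big)\ge1-2\alpha-12\exp(-ck\bar\Delta^2/\kappa^2).\tag{6}$$

A standard two-point argument shows that the exponent is optimal up to a constant, even for an offline estimator that knows $P$ and $Q$.

**Proposition 4.8 (Lower bound).** *Let $\kappa\sqrt{2/m}\le\Delta_0\le\kappa/2$. There are $P,Q$ satisfying Assumption 4.1 with $\Delta\ge\Delta_0$ such that, for every estimator $\hat\tau$ and all integers $\tau_0>2m$ and $k\ge1$,*

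$$\max_{\tau\in\{\tau_0,\tau_0+2k\}}\mathbb P_\tau(|\hat\tau-\tau|\ge k)\ge\tfrac14\exp(-8k\Delta_0^2/\kappa^2).$$

## 5 EXAMPLES

### 5.1 High-dimensional streams

The gap can be computed in cases where the empirical distance is far from consistent.

**Proposition 5.1.** *Under Assumption 4.1, let $Q$ be $P$ translated by $\mathbf v\ne\mathbf 0$. Put $L=\mathbb E\|\mathbf x-\mathbf x'\|+\mathbb E\|\mathbf x-\mathbf x'-\mathbf v\|$ for independent $\mathbf x,\mathbf x'\sim P$. If $L\|\mathbf v\|\ge C\kappa^2\ln(2m)$, then*

$$\frac{\|\mathbf v\|^2}{2L}\le\Delta_-=\Delta_+\le\frac{3\|\mathbf v\|^2}{2L}.$$

For the Gaussian examples below, note also that $\widehat W$ lies between the smallest and the largest of the $m^2$ cross distances. By Lemma A.1 and fact (E1), each of $\mu_{PP},\mu_{PQ},\mu_{QQ}$ is therefore within $C\kappa\sqrt{\ln(2m)}$ of the corresponding mean distance between two samples.

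**Mean shift.** Let $P=N(\mathbf 0,\mathbf I_p)$ and $\|\mathbf v\|=1$, with $p$ large and $Cp\ln(t^*/\alpha)\le m\le e^{c\sqrt p}$. The signal is $W(P,Q)=1$, while the bias is about $\sqrt{2p}$. Proposition 5.1 gives $\Delta\asymp p^{-1/2}$. Both the peak and Algorithm 1 therefore locate the change within $O(p)$ steps, uniformly over this range of window lengths.

**Scale change.** Let $P=N(\mathbf 0,\mathbf I_p)$ and $Q=N(\mathbf 0,4\mathbf I_p)$, with $\ln(2m)\le cp$. Up to $O(\sqrt{\ln(2m)})$, the three means are $\sqrt{2p}$, $\sqrt{5p}$ and $\sqrt{8p}$. Hence $\Delta\le-c\sqrt p$, and with probability at least $1-8e^{-cp}$ the peak misses by exactly $m$ steps. On the other hand, $\bar\Delta\ge c\sqrt p$. If $mp\ge C\ln(t^*/\alpha)$, Algorithm 1 returns $\hat\tau=\tau$ with probability at least $1-2\alpha-12e^{-cp}$.

### 5.2 Bias-free critics

One might expect concentration and a positive gap to suffice for localization. They do not. Let $g^{\rm NN}_t=\widehat W_{\rm NN}[X^{(t)}|Y^{(t)}]$ be computed with all bias-free ReLU networks that are 1-Lipschitz on the unit ball, with no limit on their size or weights and no appended coordinate. This statistic obeys the same concentration inequality as $g_t$.

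**Theorem 5.2.** *There is a sequence of problems with $m\to\infty$ and $P,Q$ supported in the unit ball such that:*

1. *The gap $\Delta$ is at least a constant $c>0$, both for $g_t$ and for $g_t^{\rm NN}$.*
2. *With probability tending to one, every maximizer of $g_t^{\rm NN}$ over $|t-t^*|\le m$ lies in $[t^*+0.3m,\ t^*+0.4m]$.*

On these streams, appending a constant coordinate reduces the error of the peak from order $m$ to order 1, by Proposition 3.1 and Theorem 4.6.

## 6 DISCUSSION

**Conclusion.** The bias of the sliding-window Wasserstein statistic may be large, but it cannot create a peak of the expected statistic inside a phase. Three expectations therefore determine where the statistic peaks. This gives localization at the optimal rate in terms of their gaps, without consistent estimation of the distance.

**Limitations.** The proofs require windows of equal length, whereas the experiments of Anonymous (2027) use unequal ones. The results concern the exact maximum over critics, not the output of a few gradient steps. Optimality is in the minimax sense for a given gap, so a method tailored to a particular change may do better. We do not claim that $\bar\Delta>0$ for every $P\ne Q$. The constants are not optimized.

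## A APPENDICES

### A.1 Related work

Inverse-square localization rates are known for moving sums (Eichinger & Kirch, 2018) and for seminorms controlled by Vapnik–Chervonenkis classes (Dümbgen, 1991). Garreau & Arlot (2018) obtain dimension-free localization bounds for kernel methods, using their Hilbert space structure. The Lipschitz ball in high dimension has neither low complexity nor that structure.

For the Wasserstein distance, the closest work is that of Cheng et al. (2020), who derive the expected profile for scalar data as $m\to\infty$. Prabashwara et al. (2026) prove consistency of the maximizer of a Wasserstein criterion, assuming that the criterion converges uniformly to its population version. Anonymous (2027) gives finite-sample bounds on false alarms and delay in terms of Rademacher complexity, but no localization bound. The expected cost between mini-batches has been studied as a training loss (Salimans et al., 2018; Fatras et al., 2020). The latter paper also discusses its convexity for discrete marginals.

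The exchange inequality (A.1) below is that of valuated matroids (Dress & Wenzel, 1992), of which assignment costs are a standard example (Murota, 2003). Hirai & Murota (2004) relate it to tree metrics, and Brändén & Huh (2020) to log-concavity. The idea of averaging semidefinite discrete Hessians over independent samples is due to Dughmi et al. (2011) and Dughmi (2011), who used it for matroid rank sums in mechanism design. We apply it conditionally on the samples that successive windows share. This conditioning turns convexity in expectation into control of sample paths at every scale.

### A.2 Technical lemmas and missing proofs

#### A.2.1 Proof for Section 3

**Proof of Proposition 3.1.** Every admissible network is 1-Lipschitz on $\mathcal X$, so $\widehat W_{\rm NN}\le\widehat W$.

For the converse, let $\varphi$ attain the maximum in (1), with $\varphi(\mathbf y_1)=0$. Let $\mathbf e_{ij}$ be the unit vector along $\mathbf x_i-\mathbf y_j$, or zero if the two points coincide. Consider the following piecewise affine version of McShane's extension:

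$$f(\mathbf z)=\min_j\max_i\big\{\varphi(\mathbf y_j)+\langle\mathbf e_{ij},\mathbf z-\mathbf y_j\rangle\big\}.$$

This function is 1-Lipschitz and satisfies

$$f(\mathbf y_j)\le\varphi(\mathbf y_j),\qquad f(\mathbf x_i)\ge\min_j\{\varphi(\mathbf y_j)+\|\mathbf x_i-\mathbf y_j\|\}\ge\varphi(\mathbf x_i).$$

It therefore also attains the maximum. On $\mathcal X$, the constant coordinate makes its $m^2$ affine pieces linear, with coefficients $O(1+B)$. Writing $\sigma$ for the ReLU, we have $\max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b)$ and $\min(a,b)=-\max(-a,-b)$. Binary trees of these operations compute $f$ with the stated architecture. ∎

#### A.2.2 Proofs for Sections 4.1 and 4.2

Lemma A.1 provides concentration, and Lemma A.2 is the conditional form of convexity. Together they compare the statistic at any three times in a phase. Dyadic chaining then gives the uniform bounds.

Write $G_t=mg_t$. We call $\xi$ *sub-Gaussian with proxy $v$* if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$.

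**Lemma A.1.** *Under Assumption 4.1, let $F$ be 1-Lipschitz in each of $N$ independent arguments, each with law $P$ or $Q$. Then $F-\mathbb EF$ is sub-Gaussian with proxy $N\kappa^2$. In particular, for $s>0$ and either sign,*

$$\mathbb P\big(\pm(g_t-\mu_t)\ge2\kappa\sqrt{s/m}\big)\le e^{-s}.$$

*Proof.* Given the past, each increment of the Doob martingale of $F$ is a centered 1-Lipschitz function of one sample. Apply Assumption 4.1 to the increments in turn. The last claim is the Chernoff bound for $F=G_t$ and $N=2m$. ∎

**Proof of Lemma 4.2.** We first show that any four points satisfy

$$\phi(\mathbf a,\mathbf b)+\phi(\mathbf c,\mathbf d)\ge\min\{\phi(\mathbf a,\mathbf c)+\phi(\mathbf b,\mathbf d),\ \phi(\mathbf a,\mathbf d)+\phi(\mathbf b,\mathbf c)\}.\tag{A.1}$$

Treat all points as distinct vertices, and superpose optimal matchings $M$ for $(\mathbf a,\mathbf b)$ and $M'$ for $(\mathbf c,\mathbf d)$. These four vertices have degree one, and all others have degree two. The path starting at $\mathbf a$ always enters $X$ along $M$ and leaves it along $M'$, so it ends at $\mathbf c$ or $\mathbf d$. Exchange $M$ and $M'$ along this path. The total cost is unchanged, and the two new matchings are feasible for one of the two pairings on the right of (A.1). This proves (A.1).

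Define the continuous symmetric kernel

$$U(\mathbf u,\mathbf v)=\phi(\mathbf u,\mathbf v)-\phi(\mathbf u,\mathbf 0)-\phi(\mathbf v,\mathbf 0)+\phi(\mathbf 0,\mathbf 0).$$

It is integrable because $|U(\mathbf u,\mathbf v)|\le2\|\mathbf u\|$. Applied to $(\mathbf u,\mathbf v,\mathbf w,\mathbf 0)$, inequality (A.1) reads

$$U(\mathbf u,\mathbf v)\ge\min\{U(\mathbf u,\mathbf w),U(\mathbf v,\mathbf w)\}.$$

Taking $\mathbf w=\mathbf 0$ gives $U\ge0$. For each $r\ge0$, the relation $U(\mathbf u,\mathbf v)>r$ is symmetric and transitive. Hence $\{U>r\}=\bigcup_{A\in\mathcal A_r}A\times A$, where $\mathcal A_r$ is a family of disjoint open sets and is therefore countable. Since $\eta=P-Q$ has total mass zero,

$$\iint\phi\,d\eta\,d\eta=\iint U\,d\eta\,d\eta=\int_0^\infty\sum_{A\in\mathcal A_r}\eta(A)^2\,dr\ge0.\qquad∎$$

**Lemma A.2.** *Let $a<b$ lie in the same phase, and put $h=b-a$. Let $\mathcal S$ consist of the samples with indices in $[b-2m+1,a-m]\cup[b-m+1,a]$. For $t\in[a,b]$, the variable $G_t$ depends on only $2h$ samples outside $\mathcal S$, and $t\mapsto\mathbb E[G_t\mid\mathcal S]$ is convex on $[a,b]$.*

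*Proof.* Each of the two index ranges has $m-h$ elements. For every $t\in[a,b]$, the first lies in the reference window and the second in the test window. This proves the first claim.

Consider the first phase, so that $a\ge\tau-1$ and $b-m\le\tau-1$. The $h$ remaining samples of $X^{(t)}$ have law $P$. The remaining samples of $Y^{(t)}$ have indices in $[t-m+1,b-m]$, where the law is $P$, or in $[a+1,t]$, where it is $Q$. All of them are independent of each other and of $\mathcal S$.

The order within a window is irrelevant. Thus $\mathbb E[G_t\mid\mathcal S]=\psi(t-a)$, where $\psi(j)$ is the conditional expected cost when $j$ of the $h$ free test samples have law $Q$. For $1\le j\le h-1$, single out two free test samples. Give $j-1$ of the others the law $Q$ and the rest the law $P$. Then

$$\psi(j+1)-2\psi(j)+\psi(j-1)=\mathbb E\Big[\iint\phi\,d(P-Q)\,d(P-Q)\ \Big|\ \mathcal S\Big],\tag{A.2}$$

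where $\phi$ is the cost as a function of the two selected samples. By Lemma 4.2, this is nonnegative.

The second phase follows by reversing time, which exchanges $P$ with $Q$ and the two windows with each other. ∎

**Proof of Theorem 4.3.** Convexity is Lemma A.2 with $h=m$, in which case $\mathcal S$ is empty.

Now let $m\ge2$, let the supports be compact, and suppose that the profile is affine on both phases. By (A.2) with $j=1$, the left side of (3) has mean zero when the $2m-2$ fixed points are drawn independently from $P$. It is nonnegative and continuous in these points, so it vanishes whenever they all lie in $\operatorname{supp}P$.

Take $\mathbf a,\mathbf b\in\operatorname{supp}P$, $X=(\mathbf a,\mathbf b,\mathbf a,\ldots,\mathbf a)$ and $\mathbf y_3=\cdots=\mathbf y_m=\mathbf a$. Common points cancel in the dual form of (1), so

$$\phi(\mathbf u,\mathbf v)=\min\{\|\mathbf u-\mathbf a\|+\|\mathbf v-\mathbf b\|,\ \|\mathbf u-\mathbf b\|+\|\mathbf v-\mathbf a\|\}.$$

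Up to functions of one variable, this equals $-\frac12|D(\mathbf u)-D(\mathbf v)|$, where $D(\mathbf u)=\|\mathbf u-\mathbf a\|-\|\mathbf u-\mathbf b\|$. By (E2) on the real line, $D$ has the same law under $P$ and $Q$. The second phase gives the same conclusion for $\mathbf a,\mathbf b\in\operatorname{supp}Q$. Taking means shows that

$$V(\mathbf x)=\int\|\mathbf u-\mathbf x\|\,d(P-Q)(\mathbf u)$$

is constant on each of the two supports.

Suppose that the laws are not both point masses. By symmetry, assume that $\operatorname{supp}P$ has diameter $\ell>0$ and that $\operatorname{supp}Q$ has diameter at most $\ell$. Choose $\mathbf a,\mathbf b\in\operatorname{supp}P$ at distance $\ell$. Since $D(\mathbf b)=\ell$ and $D(\mathbf a)=-\ell$, equality of the laws and compactness give $\mathbf u,\mathbf v\in\operatorname{supp}Q$ with $D(\mathbf u)=\ell$ and $D(\mathbf v)=-\ell$.

By the equality case of the triangle inequality, $\mathbf v,\mathbf a,\mathbf b,\mathbf u$ lie on a line in this order. As $\|\mathbf u-\mathbf v\|\le\ell$, we get $\mathbf u=\mathbf b$. The supports therefore meet, and $V$ is constant on their union. Hence $\int V\,d(P-Q)=0$, and (E2) gives $P=Q$. ∎

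**Proof of Theorem 4.4.** For $a\le t\le b$, put $h=b-a$, $\theta=(t-a)/h$ and

$$\xi(a,t,b)=G_t-(1-\theta)G_a-\theta G_b.$$

*Three times.* Let $\tilde G_u=G_u-\mathbb E[G_u\mid\mathcal S]$, with $\mathcal S$ from Lemma A.2. Given $\mathcal S$, each $\tilde G_u$ with $u\in[a,b]$ is sub-Gaussian with proxy $2h\kappa^2$, by Lemma A.1. Lemma A.2 gives $\xi\le\tilde G_t-(1-\theta)\tilde G_a-\theta\tilde G_b$. For $\lambda\ge0$, convexity of the exponential yields

$$\mathbb Ee^{\lambda\xi}\le\tfrac12\mathbb Ee^{2\lambda\tilde G_t}+\tfrac{1-\theta}2\mathbb Ee^{-2\lambda\tilde G_a}+\tfrac\theta2\mathbb Ee^{-2\lambda\tilde G_b}\le e^{4\lambda^2h\kappa^2}.$$

The Chernoff bound then gives

$$\mathbb P\big(\xi(a,t,b)>4\kappa\sqrt{hs}\big)\le e^{-s}.\tag{A.3}$$

*All times.* Let $R(a,b)=\max_{a\le t\le b}\xi(a,t,b)$, which vanishes when $b-a=1$. For $b-a\ge2$, put $d=\lfloor(a+b)/2\rfloor$. The chords over $[a,d]$ and $[d,b]$ exceed the chord over $[a,b]$ by at most $\xi(a,d,b)_+$. Therefore

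$$R(a,b)\le\xi(a,d,b)_++\max\{R(a,d),R(d,b)\}.$$

Iterate this bisection. At level $\ell\ge0$ there are at most $2^\ell$ intervals, each of length at most $\lceil h2^{-\ell}\rceil$. Those that still need splitting have length at least 2, and hence at most $2h2^{-\ell}$. Apply (A.3) to each of them with $2(\ell+1)s$ in place of $s$. The total failure probability is at most

$$\sum_{\ell\ge0}2^\ell e^{-2(\ell+1)s}=\frac{e^{-2s}}{1-2e^{-2s}}\le e^{-s}.$$

With $q=2^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\Sigma:=\sum_{i\ge1}\sqrt i\,q^i\le\frac{q}{(1-q)^{3/2}}<4.5.$$

Outside the failure event,

$$R(a,b)\le8\kappa\sqrt{hs}\sum_{\ell\ge0}\sqrt{\ell+1}\,q^\ell=8\sqrt2\,\Sigma\,\kappa\sqrt{hs}\le51\kappa\sqrt{hs}.$$

Dividing by $m$ gives (4). ∎

**Proof of Corollary 4.5.** Let $H_j$ be the value of $G_t$ at the point of the phase with $|t-a|=j$, and put $S_j=(H_0-H_j)/j$. Let $R_h$ be the largest excess of $H$ over its chord on $[0,h]$. For $1\le j\le h$ we have $H_j\le H_0-jS_h+R_h$, that is,

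$$S_j\ge S_h-R_h/j.$$

Let $h_i=\min\{2^ik,m\}$, and let $I$ be the first index with $h_I=m$. Apply the last inequality successively on the ranges $[h_{i-1},h_i]$. This gives

$$\min_{k\le j\le m}S_j\ge S_m-\sum_{i=1}^I\frac{R_{h_i}}{2^{i-1}k}.$$

By Theorem 4.4, $R_{h_i}\le51\kappa\sqrt{2^ik\cdot is}$ for all $i$, except with probability at most $\sum_{i\ge1}e^{-is}\le2e^{-s}$. The sum is then at most $102\,\Sigma\,\kappa\sqrt{s/k}\le459\kappa\sqrt{s/k}$.

By Lemma A.1, $S_m=g_a-g_b\ge\mu_a-\mu_b-4\kappa\sqrt{s/m}$, except with probability at most $2e^{-s}$. Since $g_a-g_t=jS_j/m$, inequality (5) follows. ∎

#### A.2.3 Proofs for Section 4.3

**Proof of Theorem 4.6.** Put $s=k\Delta^2/(2000\kappa)^2$, so that the error term in (5) equals $|\Delta|/4$. We prove both bounds in the form $8e^{-s}$. They are trivial if $s<1$, so assume $s\ge1$.

If $\Delta>0$, apply Corollary 4.5 to both phases with $a=t^*$. Except with probability $8e^{-s}$, we get $g_t<g_{t^*}$ whenever $k\le|t-t^*|\le m$.

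If $\Delta<0$, assume by symmetry that $\Delta_+=\Delta$. Corollary 4.5 with $a=t^*+m$ excludes maximizers in $[t^*,t^*+m-k]$, except with probability $4e^{-s}$. For the first phase there are two cases.

- If $\Delta_-\le\Delta/2$, the corollary with $a=t^*-m$ excludes maximizers in $[t^*-m+k,t^*]$, except with probability $4e^{-s}$.
- Otherwise, both $\mu_{PP}$ and $\mu_{PQ}$ are at most $\mu_{QQ}-|\Delta|/2$. Apply Theorem 4.4 to the first phase, and Lemma A.1 at the times $t^*-m$, $t^*$ and $t^*+m$. Except with probability $4e^{-s}$,
$$\max_{t^*-m\le t\le t^*}g_t\le g_{t^*+m}-|\Delta|/2+55\kappa\sqrt{s/m}<g_{t^*+m}.$$

A union bound completes the proof. ∎

**Proof of Theorem 4.7.** By Lemma A.1, for each $t$ and either sign,

$$\mathbb P\Big(\pm\big[(g_t-g_{2m})-(\mu_t-\mu_{PP})\big]\ge\nu_t\Big)\le\frac{\alpha}{t(t+1)}.$$

Summing over $t<\tau$ gives $\mathbb P_\tau(T<\tau)\le\alpha$, including when $\tau=\infty$. If $\Delta_-\ge2\nu_{t^*}$, the lower tail at $t^*$ gives $\mathbb P_\tau(T>t^*)\le\alpha$. Thus $E=\{\tau\le T\le t^*\}$ has probability at least $1-2\alpha$.

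On $E$, the search interval contains $t^*$, and all its points are at distance less than $m$ from $t^*$. We may therefore assume $k\le m$. Put $s=k\bar\Delta^2/(2000\kappa)^2$, and assume as before that $s\ge1$.

For $t\ge\tau$, the statistic $g_{t+2m}$ uses only the samples $\mathbf z_{t+1},\ldots,\mathbf z_{t+2m}$. These have law $Q$ and are independent of $\{T=t\}$. Let $\beta=(\mu_{QQ}-\mu_{PP})/2$. Lemma A.1 gives

$$\mathbb P_\tau\big(E,\ |\hat\beta-\beta|>2\kappa\sqrt{s/m}\big)\le4e^{-s}.$$

Note that $\Delta_--\beta=\Delta_++\beta=\bar\Delta$. Apply Corollary 4.5 to both phases with $a=t^*$. On $E$, outside an event of probability $12e^{-s}$, all $t$ with $k\le|t-t^*|\le m$ satisfy

$$\Big(g_t-\frac{\hat\beta t}m\Big)-\Big(g_{t^*}-\frac{\hat\beta t^*}m\Big)\le-\frac{|t-t^*|}m\Big(\bar\Delta-502\kappa\sqrt{s/k}\Big)<0.$$

Hence $|\hat\tau-\tau|=|\tilde t-t^*|<k$. ∎

**Proof of Proposition 4.8.** On $\{-\kappa,\kappa\}$, let $P(\{\kappa\})=1/2$ and $Q(\{\kappa\})=1/2+\Delta_0/\kappa$. The statistic is $2\kappa$ times the absolute difference of two empirical frequencies. A variance bound gives $\mu_{PP},\mu_{QQ}\le\kappa\sqrt{2/m}\le\Delta_0$, and Jensen's inequality gives $\mu_{PQ}\ge2\Delta_0$. Hence $\Delta\ge\Delta_0$.

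The two streams differ in law at $2k$ indices, so

$$\mathrm{KL}(\mathbb P_{\tau_0}\|\mathbb P_{\tau_0+2k})\le2k\,\chi^2(Q\|P)=8k\Delta_0^2/\kappa^2.$$

The events $\{|\hat\tau-\tau_0|<k\}$ and $\{|\hat\tau-\tau_0-2k|<k\}$ are disjoint, and (E3) gives the claim. ∎

#### A.2.4 Proofs for Section 5

**Proof of Proposition 5.1.** Translation invariance gives $\Delta_-=\Delta_+$. Let $X,X'$ be independent samples of size $m$ from $P$, so that

$$\Delta_-=\mathbb E\big(\widehat W[X|X'+\mathbf v]-\widehat W[X|X']\big).$$

With $\mathbf u_{ij}=\mathbf x_i-\mathbf x'_j$, define

$$\delta_{ij}=\|\mathbf u_{ij}-\mathbf v\|-\|\mathbf u_{ij}\|,\qquad N_{ij}=\|\mathbf v\|^2-2\langle\mathbf u_{ij},\mathbf v\rangle,\qquad \eta_{ij}=1-\frac{\|\mathbf u_{ij}-\mathbf v\|+\|\mathbf u_{ij}\|}{L}.$$

Since $N_{ij}/L=(1-\eta_{ij})\delta_{ij}$, we have the identity

$$\delta_{ij}-N_{ij}/L=\eta_{ij}N_{ij}/L+\eta_{ij}^2\delta_{ij}.$$

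The average $\frac1m\sum_iN_{i\pi(i)}$ does not depend on the permutation $\pi$, and its expectation is $\|\mathbf v\|^2$. Therefore

$$\big|\Delta_--\|\mathbf v\|^2/L\big|\le\mathbb E\max_{i,j}\big|\eta_{ij}N_{ij}/L+\eta_{ij}^2\delta_{ij}\big|.$$

By Lemma A.1, the centered variables $L\eta_{ij}$ and $2\langle\mathbf u_{ij},\mathbf v\rangle/\|\mathbf v\|$ are sub-Gaussian with proxy $8\kappa^2$. By (E1), the expected maximum of their squares is at most $\omega^2=C'\kappa^2\ln(2m)$, for a universal $C'$. Using $|\delta_{ij}|\le\|\mathbf v\|$, we obtain

$$\big|\Delta_--\|\mathbf v\|^2/L\big|\le\frac{\|\mathbf v\|^2}{L}\Big(\frac\omega L+\frac{2\omega^2}{L\|\mathbf v\|}\Big).$$

If $L\|\mathbf v\|\ge16\omega^2$, then $L\ge4\omega$, because $L\ge\|\mathbf v\|$. The bracket is then at most $3/8$. ∎

**Proof of Theorem 5.2.** *Construction.* Let $p=7N$ and $m=9Kp$, where the integer $K$ is a large constant and $N\to\infty$. Each observation is $R\mathbf e_I$, where $\mathbf e_I$ is a uniformly chosen basis vector.

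Call a coordinate *steady* if $R=1/9$ whenever it is chosen, and *bursty* if $R$ is then Bernoulli with mean $1/9$. Under $P$, the first $4N$ coordinates are steady and the other $3N$ are bursty. Under $Q$, the roles are exchanged.

*The neural statistic.* Let $S_i$ be the sum of the $i$-th coordinates over $X^{(t)}$ minus their sum over $Y^{(t)}$, and put $A_\pm=\sum_i(\pm S_i)_+$. A bias-free ReLU network $f$ is positively homogeneous. If it is 1-Lipschitz on the unit ball, it is therefore 1-Lipschitz everywhere. Moreover, $m$ times its objective equals $\sum_iS_if(\mathbf e_i)$.

Let $i_+$ maximize $f(\mathbf e_i)$ over $\{S_i>0\}$, and let $i_-$ minimize it over $\{S_i<0\}$, choosing arbitrarily if a set is empty. Then

$$\sum_iS_if(\mathbf e_i)\le f(A_+\mathbf e_{i_+})-f(A_-\mathbf e_{i_-})\le\sqrt{A_+^2+A_-^2}.$$

If the right side is nonzero, equality holds for

$$f(\mathbf z)=\frac{A_+\max_{S_i>0}\sigma(z_i)-A_-\max_{S_i<0}\sigma(z_i)}{\sqrt{A_+^2+A_-^2}},$$

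where an empty maximum is zero. This is a bias-free ReLU network. It is 1-Lipschitz because the two maxima use disjoint sets of coordinates. Hence

$$mg_t^{\rm NN}=\sqrt{A_+^2+A_-^2}=\frac1{\sqrt2}\Big[\Big(\sum_i|S_i|\Big)^2+\Big(\sum_iS_i\Big)^2\Big]^{1/2}.\tag{A.4}$$

*Its profile.* The two windows together contain $\theta m$ post-change samples, where $\theta=1+(t-t^*)/m\in[0,2]$. Each coordinate of an observation has mean $1/(9p)$. Its second moment is $1/(81p)$ if it is steady and $9/(81p)$ if it is bursty. Thus $S_i$ is a sum of independent centered terms bounded by 1, with variance

$$\tfrac{2K}9(1+4\theta-1/p)\quad\text{for }i\le4N,\qquad\tfrac{2K}9(9-4\theta-1/p)\quad\text{for }i>4N.$$

By (E4), $\mathbb E|S_i|$ is within 1 of $\sqrt{2\operatorname{Var}(S_i)/\pi}$. Also $\mathbb E|\sum_iS_i|\le\sqrt{2m}$. Substituting into (A.4), we find that, uniformly in $t$ as $N\to\infty$,

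$$\Big|\mathbb Eg_t^{\rm NN}-\frac{\sqrt{2/\pi}}{189\sqrt K}\,F(\theta)\Big|\le\frac1K+o(1),\qquad F(\theta)=4\sqrt{1+4\theta}+3\sqrt{9-4\theta}.\tag{A.5}$$

The function $F$ is strictly concave, with its maximum at $\theta=1.35$. It satisfies

$$F(0)=13,\qquad F(2)=15,\qquad F(1)=7\sqrt5>15.6.$$

Since $mg_t^{\rm NN}$ is 1-Lipschitz in each sample, Lemma A.1 and a union bound give $\max_{|t-t^*|\le m}|g_t^{\rm NN}-\mathbb Eg_t^{\rm NN}|\to0$ in probability. For a sufficiently large fixed $K$, the error $1/K$ in (A.5) is an arbitrarily small multiple of $K^{-1/2}$. The gap of $g_t^{\rm NN}$ is then bounded below by a positive constant for large $N$. Moreover, with probability tending to one, all its maximizers have $\theta\in[1.3,1.4]$.

*The exact statistic.* Each law has $p+1$ atoms, with masses $w_j$, and its support has diameter at most 2. Bounding the transport cost by twice the total variation distance gives

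$$\mu_{PP},\ \mu_{QQ}\le\sum_j\sqrt{2w_j/m}\le\sqrt{2(p+1)/m}\le K^{-1/2}.$$

The steady atoms of $P$ have total mass $4/7$ and lie at distance at least $1/9$ from the support of $Q$. Hence $\mu_{PQ}\ge W(P,Q)\ge4/63$, and $\Delta\ge4/63-K^{-1/2}>0$ for large $K$. ∎

### A.3 External statements

Besides Kantorovich–Rubinstein duality, the proofs use the following standard facts.

**(E1)** If $\xi_1,\ldots,\xi_M$ are sub-Gaussian with proxy $v$, not necessarily independent, then $\mathbb E\max_i\xi_i^2\le Cv\ln(2M)$. This follows by integrating the union bound (see Boucheron et al., 2013, Chapter 2).

**(E2)** If probability measures $P,Q$ on a Euclidean space have finite first moments and $\iint\|\mathbf u-\mathbf v\|\,d(P-Q)\,d(P-Q)=0$, then $P=Q$ (Székely & Rizzo, 2013).

**(E3)** For probability measures $\mathbb P,\mathbb P'$ and any event $A$, we have $\mathbb P(A^c)+\mathbb P'(A)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. This is the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6).

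**(E4)** If $S=\sum_i\xi_i$ is a finite sum of independent centered variables and has variance $v>0$, then the Wasserstein-1 distance between the law of $S$ and $N(0,v)$ is at most $\sum_i\mathbb E|\xi_i|^3/v$ (Goldstein, 2010). In particular, it is at most 1 when every $|\xi_i|\le1$.
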